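\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\sech}{sech}
\newcommand{\T}{{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\check U}
\newcommand{\cQ}{\check Q}

\title{Entrywise accurate doubling with compressed kernels for\\ large-scale M-matrix algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

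\begin{document}
\maketitle

\begin{abstract}
The decoupled doubling algorithm (dADDA) of Guo, Chu and Liang solves, without cancellation, $m\times n$ M-matrix algebraic Riccati equations $XCX-XD-AX+B=0$ in which $B$ and $C$ have nonnegative low-rank factors. The order of its kernel doubles at every step. We compress the equation, also without cancellation, to a small M-matrix equation with an explicit triplet representation, and run the doubling there with kernels of fixed order. In exact arithmetic the result is a nonnegative lower bound for the minimal solution with entrywise relative residual at most $\eps$, even in the critical case.

Suppose that $A$ and $D$ are diagonal matrices minus products of nonnegative factors, that $r$ is the total width of the factorizations, and that $\kappa$ is the spread of the diagonal entries. Then the kernels have order $O(r\log(2\kappa)(r+\log(1/\eps)))$. The total cost is $O((m+n)r^2(r+\log(1/\eps)))$ plus a polynomial in $r$, $\log\kappa$ and $\log(1/\eps)$. For fixed $r$ this order is optimal up to a constant, whereas dADDA can need order $\Omega(\kappa)$ or $\Omega(\eps^{-1/2})$. For general $A$ and $D$ the order is still logarithmic in $1/\eps$, but it also depends on two decay parameters of $A$, $D$ and $B$, which may be large. With the same dependence, the $k$th dADDA iterate for positive shifts is matched in every entry, up to a prescribed relative tolerance, with kernels of order linear in $k$.
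\end{abstract}

\section{Introduction}

We study the M-matrix algebraic Riccati equation (MARE)
\begin{equation}\label{mare}
\cR(X):=XCX-XD-AX+B=0,\qquad W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},
\end{equation}
with $A\in\mathbb R^{m\times m}$ and $D\in\mathbb R^{n\times n}$. Throughout, $W$ is a nonsingular or an irreducible singular M-matrix, given with a triplet representation. Moreover $B=B_lB_r^\T$ and $C=C_lC_r^\T$, with nonnegative factors of $p\ge1$ and $q\ge0$ columns respectively. We seek the minimal nonnegative solution $X$ \cite{guo01}. In transport theory \cite{JL} and fluid queues \cite{NP} its entries can differ greatly in size, and each should be computed with a small relative error \cite{XXL}.

Dense problems are solved in this way by doubling \cite{GLX,WWL}, implemented with the GTH-like algorithm \cite{AXY1} and triplet representations \cite{NP,XL}; see \cite{INP} for a recent account. We use the version accADDA of Xue and Li \cite{XL}, whose steps have cubic cost. For large problems there are truncated doubling methods \cite{LCKL,WFC}, Krylov projection methods \cite{BJS} and, more recently, RADI-type methods with variable shifts \cite{GL,Z}. These rely on orthogonalization or on shifts that need not preserve signs, and we know of no entrywise guarantee for them.

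The closest work is that of Guo, Chu and Liang \cite{GCL}. They write the $k$th doubling iterate as
\[
H_k=\gamma\,\check U_k(I-Y_kZ_k)^{-1}\check Q_k^\T
\]
with nonnegative Krylov matrices $\check U_k,\check Q_k$. They prove that the kernel $I-Y_kZ_k$ is a nonsingular M-matrix and give its triplet representation. For fixed $k$ and structured $A,D$, their algorithm dADDA has cost linear in $m+n$. However, the kernel has order $2^kp$, and eliminating it takes $O(8^kp^3)$ flops. Section~\ref{sec:ex} shows that $2^k$ may have to grow linearly with
\[
\kappa=\max_iw_{ii}\big/\min_iw_{ii},
\]
and like $\eps^{-1/2}$ if an entrywise relative residual $\eps$ is required in the critical case.

In this paper we keep the nonnegative factors, the M-matrix kernels and the triplet representations, and remove the doubling of the kernel order. The results are as follows.
\begin{enumerate}
\item Every equation \eqref{mare} admits a splitting described by two decay parameters $h,s$, a number $\ell$ of scales and a total width $r$. The parameters $h,s,\ell$ do not depend on $C$. Given such a splitting, kernels of order
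\[
O\big(r\ell h\,(rs\log h+\log(1/\eps))\big)
\]
give an approximation $H\le X$ with entrywise relative residual at most $\eps$ (Theorem~\ref{thm:main}).
\item If $A$ and $D$ are diagonal matrices minus products of nonnegative factors, as in both test sets of \cite{GCL}, then $h=8$, $s=1$ and $\ell\le3+\log_2\kappa$ (Corollary~\ref{cor}). For fixed $r$ the resulting order is optimal up to a constant (Example~\ref{ex:cauchy}).
\item For positive shifts, the choice $\log(1/\eps)=O(k)$, plus logarithms of $m+n$, of the shift ratio and of $1/\eta$, gives $(1-\eta)H_k\le H\le X$ (Theorem~\ref{thm:compare}). So for a fixed splitting the order $2^kp$ is replaced by one that is linear in $k$.
\end{enumerate}
For general sparse matrices $h$ and $s$ can be large, and our bound can then exceed both $2^kp$ and $m+n$. Some dependence on $s$ is unavoidable, even for bidiagonal matrices (Example~\ref{ex:pascal}). All error bounds refer to exact arithmetic. As in \cite{GCL}, we show that the algorithm avoids cancellation, but we give no rounding error analysis.

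Our bases come from Jensen's uniformization \cite{J}, applied separately at each scale in the manner of multipole expansions \cite{GR}. The triplet construction follows the pattern of \cite{GCL,XL}. The new ingredients are a compression that preserves the M-matrix structure and an entrywise bound for its error. That bound rests on the perturbation theorem of Alfa, Xue and Ye \cite{AXY2}.

Sections~\ref{sec:form} and~\ref{sec:triplet} construct the compressed equation and its triplet representation. Sections~\ref{sec:trunc} and~\ref{sec:steps} bound the truncation error and the number of doubling steps. Section~\ref{sec:alg} gives the algorithm and the main theorem, and Section~\ref{sec:compare} compares it with dADDA. Section~\ref{sec:ex} contains examples and lower bounds, and Section~\ref{sec:concl} concludes.

\subsection*{Notations}
Inequalities and absolute values are entrywise. For a square matrix $M$, $\diag(M)$ is its diagonal part, $N_M=\diag(M)-M$, and $\nnz(M)$ counts its nonzero entries. A triplet $(N_M,u,v)$ of an M-matrix $M$ satisfies $u>0$ and $Mu=v\ge0$. For $W$ we write
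\[
Du_1=v_1+Cu_2,\qquad Au_2=v_2+Bu_1 .
\]
The symbol $S$ denotes a matrix with ones on the first subdiagonal and zeros elsewhere. We put
\[
\cL(Z)=\diag(A)Z+Z\diag(D),\qquad \cN(Z)=ZCZ+N_AZ+ZN_D+B,
\]
so that $\cR=\cN-\cL$. The entrywise relative residual of $H$, which is the stopping criterion recommended in \cite{GCL}, is at most $\eps$ when $|\cR(H)|\le\eps\cL(H)$. Finally, $X_\eps$ is the minimal nonnegative solution for $W+\eps\diag(W)$, that is, of $\cR(Z)=\eps\cL(Z)$.

\section{Compressed ADDA with high accuracy}

Let $0\le\alpha\le\min_ia_{ii}^{-1}$, $0\le\beta\le\min_jd_{jj}^{-1}$ and $\gamma=\alpha+\beta>0$. The alternating-directional doubling algorithm (ADDA) is
\begin{equation}\label{adda0}
\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=\begin{bmatrix}I+\alpha D&-\beta C\\-\alpha B&I+\beta A\end{bmatrix}^{-1}
\begin{bmatrix}I-\beta D&\alpha C\\\beta B&I-\alpha A\end{bmatrix},
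\end{equation}
\begin{equation}\label{adda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,&G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,&H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
The dADDA computes the same $H_k$ in factored form. We need three known results.

\begin{lemma}[\cite{guo01,guo13}]\label{lem:guo}
The matrices $A$ and $D$ are nonsingular M-matrices, and $Xu_1\le u_2$. If $Z\ge0$ and $\cR(Z)\le0$, then $X\le Z$. The matrices $M_D=D-CX$ and $M_A=A-XC$ are M-matrices, and they are nonsingular if $W$ is.
\end{lemma}

\begin{lemma}[\cite{GLX,WWL,XL}]\label{lem:adda}
The iterates \eqref{adda} are nonnegative, the kernels $I-G_kH_k$ and $I-H_kG_k$ are nonsingular M-matrices, and $H_k\le X$. With $\cC_D=(I+\alpha M_D)^{-1}(I-\beta M_D)$,
\begin{equation}\label{adderr}
E_k=(I-G_kX)\cC_D^{2^k},\qquad X-H_k=F_kX\cC_D^{2^k}.
\end{equation}
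From a triplet of $W$, accADDA constructs triplets of all the matrices it inverts and takes $O((m+n)^3)$ flops per step. It subtracts only to form the diagonals of $I-\alpha A$ and $I-\beta D$.
\end{lemma}

\begin{lemma}[\cite{AXY2}; in this form {\cite[\S2.2]{INP}}]\label{lem:axy}
Let $M,M'$ be nonsingular M-matrices of order at most $\nu$, with triplets $(N,u,v)$ and $(N',u,v')$. If $g\ge1$, $g^{-1}N\le N'\le gN$ and $g^{-1}v\le v'\le gv$, then $(M')^{-1}\le g^{2\nu-1}M^{-1}$.
\end{lemma}

The last lemma is valid for every $g\ge1$. Indeed, by the matrix-tree theorem, the determinant and the cofactors of $M$ are homogeneous polynomials in $(N,v)$ with nonnegative coefficients.

\subsection{Compressed form}\label{sec:form}

\begin{definition}
A \emph{splitting} consists of decompositions
\[
A=A_0-A_lA_r^\T,\qquad D=D_0-D_lD_r^\T,
\]
and of diagonal matrices $\Lambda_A,\Lambda_D$ that commute with $A_0,D_0$ respectively. Here $A_0,D_0$ are Z-matrices, and the factors are nonnegative and may have no columns. Put $\Theta_A=I-\Lambda_A^{-1}A_0$ and $\Theta_D=I-\Lambda_D^{-1}D_0$. For an integer $s\ge1$, the splitting has \emph{type} $(h,s)$ if
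\begin{equation}\label{S1}
2\diag(A_0)\le\Lambda_A\le h\diag(A),\qquad 2\diag(D_0)\le\Lambda_D\le h\diag(D),
\end{equation}
and, for both $(\Theta,V)=(\Theta_A,[B_l,A_l])$ and $(\Theta,V)=(\Theta_D^\T,[B_r,D_r])$,
\begin{equation}\label{S2}
\Theta^jV\le2^{\,s-j/h}\sum_{i<s}\Theta^iV\qquad(j\ge0).
\end{equation}
\end{definition}

We discard zero terms from all factorizations, so that no factor has a zero column. Let $r\ge2$ bound the total number of columns of $A_l,B_l,C_l,D_l$. Let $\ell$ bound the number of distinct diagonal entries in each of $\Lambda_A,\Lambda_D$. By \eqref{S1}, we have $h\ge2$, $\Theta_A\ge I/2$ and $\Theta_D\ge I/2$.

\begin{lemma}\label{lem:split}
(a) Choose positive vectors $x,y$ and numbers $\mu_A,\mu_D>0$ with $Ax\ge\mu_Ax$ and $D^\T y\ge\mu_Dy$, which is always possible. Then $A_0=A$, $D_0=D$, $\Lambda_A=2\max_ia_{ii}\,I$, $\Lambda_D=2\max_jd_{jj}\,I$ is a splitting with $\ell=1$,
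\[
h=2\max\{\max_ia_{ii}/\mu_A,\ \max_jd_{jj}/\mu_D\},
\]
and some finite $s$ independent of $C$. An integer $s\ge1$ is valid if, after scaling, each column of $B_l$ lies between $x$ and $2^sx$, and each column of $B_r$ between $y$ and $2^sy$.

(b) Suppose that $A$ and $D$ are diagonal matrices minus products of nonnegative factors. After at most tripling the width of these factors, we obtain in $O((m+n)r^2)$ flops a splitting of type $(8,1)$ with diagonal $A_0,D_0$ and $\ell\le3+\log_2\kappa$.
\end{lemma}

\begin{proof}
We treat $A$; the argument for $D$ is the same.

(a) Since $a_{ii}\ge\mu_A$, \eqref{S1} holds. Also $\Theta_Ax\le(1-1/h)x\le2^{-1/h}x$, which gives the last assertion. In general, $2^{j/h}\Theta_A^jB_l$ is bounded in $j$ and vanishes wherever $\sum_{i<m}\Theta_A^iB_l$ does. Hence \eqref{S2} holds for all large $s$.

(b) Let $A=\Delta-A_lA_r^\T$, with $\Delta=\diag(\delta_i)$ and factors of width $r_A$. The matrix $\Delta^{-1}A_lA_r^\T\ge0$ has rank at most $r_A$ and spectral radius below $1$, so its trace is at most $r_A$. Thus at most $2r_A$ indices satisfy $(A_lA_r^\T)_{ii}>\delta_i/2$. For each such $i$, replace $\delta_i$ by $a_{ii}$, computed from the triplet of $W$. Then set row $i$ of $A_l$ to zero and append the term $e_i(e_i^\T N_A)$.

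Now $a_{ii}\le\delta_i\le2a_{ii}$ for all $i$. Let $(\Lambda_A)_{ii}$ be the power of two in $[2\delta_i,4\delta_i)$. Then \eqref{S1} holds with $h=8$, and $\Theta_A$ is diagonal with entries below $3/4<2^{-1/8}$. The entries of $\Lambda_A$ lie between $2\min w_{ii}$ and $8\max w_{ii}$, which bounds $\ell$.
\end{proof}

From now on, fix a splitting of type $(h,s)$ and $0<\eps\le1$. Let $\lambda_{\min},\lambda_{\max}$ be the extreme diagonal entries of $\diag(\Lambda_A,\Lambda_D)$, and set
\begin{equation}\label{par}
\begin{gathered}
J=\big\lceil2h\big(6rs\log_2(6h)+\log_2(4/\eps)\big)\big\rceil,\qquad\nu=r\ell J,\\
\sigma=\frac{\eps\lambda_{\min}}{4h},\qquad\tau=\frac1{4\lambda_{\max}},\qquad\chi=\frac1{\tau\sigma},\qquad k_*=\lceil\log_2(\nu\chi^2)\rceil .
\end{gathered}
\end{equation}
By \eqref{S1}, $\sigma\le\frac\eps4\min_iw_{ii}$ and $32/\eps\le\chi\le8h^2\kappa/\eps$.

Cut each column of $[B_l,A_l]$ into pieces, each supported on the indices where $\Lambda_A$ takes one value. Let the nonzero pieces be the columns of $U_0$. Then $\Lambda_AU_0=U_0L_A$ for a diagonal matrix $L_A$. Define $Q_0$ and $L_D$ in the same way from $[B_r,D_r]$ and $\Lambda_D$. Put
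\[
U_j=\Theta_A^jU_0,\quad Q_j=(\Theta_D^\T)^jQ_0,\quad\cU=[U_0,\dots,U_{J-1}],\quad\cQ=[Q_0,\dots,Q_{J-1}].
\]
The matrices $\cU,\cQ$ are nonnegative. Each has at most $\nu$ columns, no zero column, and at most $rJ$ nonzeros per row. Cutting commutes with $\Theta_A$ and $\Theta_D^\T$, so \eqref{S2} gives
\begin{equation}\label{decay}
U_{j+i}\le2^{s-i/h}\sum_{i'<s}U_{j+i'},\qquad Q_{j+i}\le2^{s-i/h}\sum_{i'<s}Q_{j+i'}\qquad(i,j\ge0).
\end{equation}
Adding the pieces together again gives
\[
[B_l,A_l]=\cU[\hat B_l,\hat A_l],\qquad[B_r,D_r]=\cQ[\hat B_r,\hat D_r].
\]
Both $[\hat B_l,\hat A_l]$ and $[\hat B_r,\hat D_r]$ have a single $1$ in each row of the first block row, and zeros elsewhere.

With $S$ of order $J$, let $\hat A_0=(I-S)\otimes L_A$ and $\hat D_0=(I-S^\T)\otimes L_D$. The \emph{compressed MARE} has the coefficients
\begin{equation}\label{small}
\begin{aligned}
\hat A&=\sigma I+\hat A_0-\hat A_lA_r^\T\cU,&\hat B&=\hat B_l\hat B_r^\T,\\
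\hat D&=\sigma I+\hat D_0-\cQ^\T D_l\hat D_r^\T,&\hat C&=\cQ^\T C\cU .
\end{aligned}
\end{equation}
We mark all quantities of this equation, such as $\hat W,\hat\cR,\hat X,\hat M_D$, by a hat. The matrix $\hat W$ is a Z-matrix with diagonal entries at most $\lambda_{\max}+\sigma\le1/(2\tau)$.

\begin{lemma}
Let $R_A=[0,\dots,0,\Lambda_AU_J]$ and $R_D=[0,\dots,0,\Lambda_DQ_J]$. Then
\begin{equation}\label{inter}
A\cU=\cU(\hat A-\sigma I)-R_A,\qquad\cQ^\T D=(\hat D-\sigma I)\cQ^\T-R_D^\T,
\end{equation}
and, for every $\hat Z$,
\begin{equation}\label{res}
\cR(\cU\hat Z\cQ^\T)=\cU\hat\cR(\hat Z)\cQ^\T+2\sigma\cU\hat Z\cQ^\T+R_A\hat Z\cQ^\T+\cU\hat ZR_D^\T .
\end{equation}
\end{lemma}

\begin{proof}
From $A_0U_j=(U_j-U_{j+1})L_A$ we get $A_0\cU=\cU\hat A_0-R_A$. Subtracting $A_lA_r^\T\cU=\cU\hat A_lA_r^\T\cU$ gives the first identity in \eqref{inter}. The second follows likewise from $D_0^\T Q_j=(Q_j-Q_{j+1})L_D$. Substituting these and $B=\cU\hat B\cQ^\T$ into $\cR$ gives \eqref{res}.
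\end{proof}

\subsection{M-matrix structure and triplet representations}\label{sec:triplet}

\begin{theorem}\label{thm:triplet}
Let $b$ be the first block of $\hat B_lB_r^\T u_1+\hat A_lA_r^\T u_2$, and define
\begin{equation}\label{trip}
\begin{aligned}
z&=\Theta_A^Ju_2+\sum_{j<J}\Theta_A^j\Lambda_A^{-1}v_2,\\
\hat u_1&=\cQ^\T u_1,&\hat v_1&=\sigma\hat u_1+\cQ^\T(v_1+Cz)+R_D^\T u_1,\\
\hat u_2&=\one_J\otimes L_A^{-1}b,&\hat v_2&=\sigma\hat u_2+\hat A_lA_r^\T z .
\end{aligned}
\end{equation}
Then $\hat W$ is a nonsingular M-matrix with triplet $\big(N_{\hat W},[\hat u_1^\T,\hat u_2^\T]^\T,[\hat v_1^\T,\hat v_2^\T]^\T\big)$.
\end{theorem}

\begin{proof}
Since $\cQ$, $B_r$ and $A_r$ have no zero columns, $\hat u_1>0$ and $\hat u_2>0$. We have $U_0b=Bu_1+A_lA_r^\T u_2=A_0u_2-v_2$. Therefore
\[
\cU\hat u_2=\sum_{j<J}\Theta_A^j\big((I-\Theta_A)u_2-\Lambda_A^{-1}v_2\big)=u_2-z .
\]
Also $\hat A_0\hat u_2=e_1\otimes b=\hat B_lB_r^\T u_1+\hat A_lA_r^\T u_2$ and $\hat B\hat u_1=\hat B_lB_r^\T u_1$. Hence
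\[
\hat A\hat u_2-\hat B\hat u_1=\sigma\hat u_2+\hat A_lA_r^\T(u_2-\cU\hat u_2)=\hat v_2 .
\]
By \eqref{inter},
\[
\hat D\hat u_1-\hat C\hat u_2=\sigma\hat u_1+\cQ^\T Du_1+R_D^\T u_1-\cQ^\T C(u_2-z)=\hat v_1 .
\]
So the Z-matrix $\hat W$ maps a positive vector to a positive vector.
\end{proof}

\begin{lemma}\label{lem:lower}
The matrix $\widetilde X:=\cU\hat X\cQ^\T$ satisfies $0\le\widetilde X\le X$. For each $M\in\{\hat M_D,\hat M_A\}$ there is $x>0$ with $Mx\ge\sigma x$.
\end{lemma}

\begin{proof}
The map
\[
\Psi(Z)=Z+\tau\cR(Z)=(\tfrac12I-\tau A)Z+Z(\tfrac12I-\tau D)+\tau ZCZ+\tau B
\]
is monotone on nonnegative matrices, and so is $\hat\Psi(\hat Z)=\hat Z+\tau\hat\cR(\hat Z)$. The iterates $\hat\Psi^j(0)$ increase and are bounded by $\hat X$, so by minimality they converge to $\hat X$. If $\hat Z\ge0$ and $\cU\hat Z\cQ^\T\le X$, then \eqref{res} gives
\[
\cU\hat\Psi(\hat Z)\cQ^\T\le\Psi(\cU\hat Z\cQ^\T)\le\Psi(X)=X .
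\]
Induction proves the first claim.

Lemma~\ref{lem:guo} gives $\hat M_D\hat u_1\ge\hat v_1\ge\sigma\hat u_1$. For $x=\hat u_2-\hat X\hat u_1$, the Riccati equation gives $\hat M_Ax=\hat v_2+\hat X\hat v_1\ge\sigma\hat u_2$. Thus $x>0$, because $\hat M_A^{-1}\ge0$, and $\hat M_Ax\ge\sigma x$.
\end{proof}

\subsection{Entrywise truncation error}\label{sec:trunc}

We must show that the last two terms of \eqref{res} are small relative to every entry of $\cL(\widetilde X)$. The next lemma is the main step. Its constant depends on the width $r$, but not on the order of $\hat M_D$ or on its distance from singularity.

\begin{lemma}\label{lem:harnack}
Let $\Gamma=(6h)^{(4r+2)s}$. For $t>0$ and $t'=t/(4h)$,
\[
(t'I+\hat M_D)^{-1}\cQ^\T\le\Gamma\,(tI+\hat M_D)^{-1}\cQ^\T .
\]
\end{lemma}

\begin{proof}
For $t\ge0$ put $\Phi(t)=((t+\sigma)I+\hat D_0)^{-1}\cQ^\T$. Consider row $c$ of its block row $j$, and let $\mu=(L_D)_{cc}$. This row equals
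\[
\mu^{-1}\sum_{i<J-j}\xi(t)^{i+1}(Q_{j+i}e_c)^\T,\qquad\xi(t)=\frac\mu{t+\sigma+\mu}<1 .
\]
Hence $\Phi$ is entrywise decreasing and convex.

At $t'$, the terms with $i\ge s$, if there are any, sum to at most $2^{s+1}h$ times the sum of the terms with $i<s$. This follows from \eqref{decay}, from $\xi(t')<1$ and from $\sum_{i\ge0}2^{-i/h}\le2h$. For the terms with $i<s$ we use $\xi(t')\le4h\,\xi(t)$. Since $(1+2^{s+1}h)(4h)^s\le(6h)^{2s}=:g$, we obtain
\begin{equation}\label{phi}
\Phi(t)\le\Phi(t')\le g\,\Phi(t).
\end{equation}

Now write $\hat M_D=(\sigma I+\hat D_0)-\cQ^\T V_1V_2^\T$, where
\[
V_1=[D_l,C_l]\ge0,\qquad V_2=[\hat D_r,\hat X^\T\cU^\T C_r]\ge0
\]
have at most $r$ columns. If they have none, \eqref{phi} is the claim. Otherwise let $T(t)=V_2^\T\Phi(t)V_1$. We have a regular splitting of the nonsingular M-matrix $\hat M_D$, so $T(0)$ has spectral radius below $1$. Choose $x>0$ with $T(0)x<x$.

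The vector $v(t)=x-T(t)x$ is positive, increasing and concave on $[0,\infty)$. Hence $v(t)/(4h)\le v(t')\le v(t)$. By \eqref{phi}, $T(t)\le T(t')\le gT(t)$. As $g\ge4h$, Lemma~\ref{lem:axy} gives
\[
(I-T(t'))^{-1}\le g^{2r-1}(I-T(t))^{-1}.
\]
Finally, the Sherman--Morrison--Woodbury formula reads
\[
(tI+\hat M_D)^{-1}\cQ^\T=\Phi(t)+\Phi(t)V_1(I-T(t))^{-1}V_2^\T\Phi(t).
\]
All factors are nonnegative, so replacing $t$ by $t'$ increases it by a factor of at most $g^{2r+1}=\Gamma$.
\end{proof}

\begin{theorem}\label{thm:trunc}
It holds that $0\le\cR(\widetilde X)\le\frac\eps2\cL(\widetilde X)$.
\end{theorem}

\begin{proof}
The compressed equation can be written as
\[
(\sigma I+\hat A_0)\hat X+\hat X\hat M_D=\hat B+\hat A_lA_r^\T\cU\hat X .
\]
The right side is nonnegative and vanishes outside its first block row. Let $\hat X_0,\dots,\hat X_{J-1}$ be the block rows of $\hat X$. Fix an index $c$ and put $\lambda=(L_A)_{cc}$. Forward substitution gives a vector $f\ge0$ with
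\begin{equation}\label{rows}
e_c^\T\hat X_j=f^\T K^{j+1},\qquad K=\lambda\big((\lambda+\sigma)I+\hat M_D\big)^{-1}\ge0 .
\end{equation}
The spectral radius of $K$ is below $1$. Let $\zeta=1-1/(4h)$. Then $\zeta\ge2^{-1/(2h)}$ and $(1-\zeta)\lambda+\sigma\ge(\lambda+\sigma)/(4h)$. So Lemma~\ref{lem:harnack}, with $t=\lambda+\sigma$, gives
\[
\sum_{j\ge0}\zeta^jK^{j+1}\cQ^\T=\lambda\big(((1-\zeta)\lambda+\sigma)I+\hat M_D\big)^{-1}\cQ^\T\le\Gamma K\cQ^\T .
\]
Keep only the term $j=J-1-i$ and multiply on the left by $f^\T K^i$. As $c$ was arbitrary,
\[
\hat X_{J-1}\cQ^\T\le\Gamma\,2^{J/(2h)}\hat X_i\cQ^\T\qquad(0\le i<J).
\]
Since $J\ge s$, \eqref{decay} and \eqref{S1} now yield
\begin{align*}
R_A\hat X\cQ^\T=\Lambda_AU_J\hat X_{J-1}\cQ^\T
&\le2^{s-J/(2h)}\Gamma\,\Lambda_A\sum_{i<s}U_i\hat X_i\cQ^\T\\
&\le h2^s\Gamma\,2^{-J/(2h)}\diag(A)\widetilde X\le\tfrac\eps4\diag(A)\widetilde X .
\end{align*}
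The last step uses $h2^s\Gamma\le(6h)^{6rs}$ and \eqref{par}.

Transposing \eqref{mare} and its splitting exchanges $\cU$ with $\cQ$, transposes \eqref{small}, and replaces $\hat M_D$ by $\hat M_A^\T$. The same argument therefore gives $\cU\hat XR_D^\T\le\frac\eps4\widetilde X\diag(D)$. Also $2\sigma\widetilde X\le\frac\eps4\cL(\widetilde X)$. Insert these three bounds into \eqref{res}, where $\hat\cR(\hat X)=0$ and the other terms are nonnegative.
\end{proof}

\subsection{Number of doubling steps}\label{sec:steps}

We apply ADDA to the compressed equation with $\alpha=\beta=\tau$, and write $\cC(M)=(I+\tau M)^{-1}(I-\tau M)$. A normwise convergence rate would not control the small entries, so we need the following estimate.

\begin{lemma}\label{lem:cayley}
Let $M\in\{\hat M_D,\hat M_A\}$, $\sigma\le t\le\lambda_{\max}+\sigma$ and $N\ge\nu\chi^2$. Then $\cC(M)\ge0$ and
\[
\cC(M)^N(tI+M)^{-1}\le\tfrac\eps4(tI+M)^{-1}.
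\]
\end{lemma}

\begin{proof}
Write $\cC=\cC(M)$ and $M'=M-\frac\sigma2I$, and take $x$ from Lemma~\ref{lem:lower}. Since $I-\tau M\ge0$, we have
\[
0\le\cC\le2(I+\tau M)^{-1},\qquad\cC x\le\frac{1-\tau\sigma}{1+\tau\sigma}\,x .
\]
Let $\omega=(1+\tau\sigma/2)/(1-\tau\sigma/2)\ge e^{1/\chi}$. The series
\[
\sum_{j\ge0}\omega^j\cC^j(I+\tau M)^{-1}=\frac1{(1+\omega)\tau}(M')^{-1}
\]
converges and has nonnegative terms. Its term $j=N-1$ shows that $\cC^N\le\omega^{1-N}\tau^{-1}(M')^{-1}$. The resolvent identity gives $(M')^{-1}(tI+M)^{-1}\le\sigma^{-1}(M')^{-1}$.

The matrices $M'$ and $tI+M$ have the same off-diagonal part. Since $M'x\ge\frac\sigma2x$,
\[
M'x\le(tI+M)x\le(2+2t/\sigma)M'x\le(4+\chi/2)M'x\le\chi M'x .
\]
So Lemma~\ref{lem:axy} gives $(M')^{-1}\le\chi^{2\nu-1}(tI+M)^{-1}$. Together,
\[
\cC^N(tI+M)^{-1}\le e^{-(N-1)/\chi}\chi^{2\nu}(tI+M)^{-1}.
\]
As $\chi\ge32$, we have $(N-1)/\chi\ge(2\nu+1)\ln\chi$. The scalar factor is thus at most $1/\chi\le\eps/4$.
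\end{proof}

\begin{theorem}\label{thm:steps}
It holds that $(1-\eps/4)\hat X\le\hat H_{k_*}\le\hat X$.
\end{theorem}

\begin{proof}
Let $k=k_*$ and $N=2^k$. By \eqref{adda0} and \eqref{adda}, the transposed equation has the iterates $(\hat F_k^\T,\hat E_k^\T,\hat G_k^\T,\hat H_k^\T)$ in place of $(\hat E_k,\hat F_k,\hat G_k,\hat H_k)$. The first identity in \eqref{adderr}, applied to that equation, gives
\[
\hat F_k=\cC(\hat M_A)^N(I-\hat X\hat G_k)\le\cC(\hat M_A)^N .
\]
By the second identity, $0\le\hat X-\hat H_k\le\cC(\hat M_A)^N\hat X\,\cC(\hat M_D)^N$.

By \eqref{rows}, each row of $\hat X$ is a nonnegative row vector times $(tI+\hat M_D)^{-1}$, with $t$ in the range of Lemma~\ref{lem:cayley}. Hence $\hat X\cC(\hat M_D)^N\le\frac\eps4\hat X$. By transposition, each column of $\hat X$ is $(tI+\hat M_A)^{-1}$ times a nonnegative vector, so $\cC(\hat M_A)^N\hat X\le\frac\eps4\hat X$. The claim follows.
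\end{proof}

\subsection{Algorithm for the compressed ADDA}\label{sec:alg}

\begin{algo}\label{alg}
The input is a splitting of type $(h,s)$, the factors of $B$ and $C$, the vectors $u_1,u_2,v_1,v_2$, and $\eps$.
\begin{enumerate}
\item Set the parameters \eqref{par}, and compute $U_j,Q_j$ for $0\le j\le J$.
\item Form $N_{\hat W}$ from \eqref{small} and the vectors \eqref{trip}.
\item Run $k_*$ steps of accADDA on this triplet with $\alpha=\beta=\tau$.
\item Return $H=\cU\hat H_{k_*}\cQ^\T$ in factored form.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
Let \eqref{mare} have a splitting of type $(h,s)$, and let $0<\eps\le1$. Then Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] The three factors of $H$ are nonnegative and, in exact arithmetic,
\[
|\cR(H)|\le\eps\cL(H),\qquad X_\eps\le H\le X .
\]
\item[(ii)] Every kernel is a nonsingular M-matrix with a computed triplet and has order at most
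\[
\nu=r\ell\,\big\lceil2h\big(6rs\log_2(6h)+\log_2(4/\eps)\big)\big\rceil .
\]
The only subtractions have the form $1-x$ with $0\le x\le1/2$.
\item[(iii)] The total number of flops is
\[
O\Big(rJ\big(\nnz(A_0)+\nnz(D_0)+r(m+n)\big)+\nu^3\log(\nu\kappa/\eps)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:steps} and Lemma~\ref{lem:lower}, $(1-\eps/4)\widetilde X\le H\le\widetilde X\le X$. The map $\cN$ is quadratic with nonnegative coefficients. So Theorem~\ref{thm:trunc} gives
\begin{align*}
\cN(H)&\le\cN(\widetilde X)\le\frac{1+\eps/2}{1-\eps/4}\,\cL(H)\le(1+\eps)\cL(H),\\
\cN(H)&\ge(1-\eps/4)^2\cN(\widetilde X)\ge(1-\eps/2)\cL(H).
\end{align*}
This is the residual bound. Since $\cR(H)-\eps\cL(H)\le0$, Lemma~\ref{lem:guo} applied to $W+\eps\diag(W)$ gives $X_\eps\le H$.

(ii) The statement on the kernels follows from Theorem~\ref{thm:triplet} and Lemma~\ref{lem:adda}. The entries of $N_{\hat W}$ and of \eqref{trip} are sums of products and quotients of nonnegative numbers. Subtractions occur only on the diagonals of $\Theta_A$, $\Theta_D$ and $I-\tau\hat W$, and there $x\le1/2$.

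(iii) The pieces of one column have disjoint supports and are processed together. So step~1 and the vector $z$ cost $O(rJ(\nnz(A_0)+\nnz(D_0)))$ flops. The products $[A_r,C_r]^\T\cU$ and $\cQ^\T[D_l,C_l]$ cost $O(r^2J(m+n))$, and assembling $N_{\hat W}$ costs $O(r\nu^2)$. Step~3 costs $O(\nu^3k_*)$. Finally $k_*=O(\log(\nu\kappa/\eps))$, because $h\le\nu$.
\end{proof}

Combining the theorem with Lemma~\ref{lem:split}(b) gives a bound without decay parameters.

\begin{corollary}\label{cor}
Let $A$ and $D$ be diagonal matrices minus products of nonnegative factors, and let $r$ be the total width of the four factorizations. Then the conclusions of Theorem~\ref{thm:main}(i) are attained without cancellation, with kernels of order
\[
\nu=O\big(r\log(2\kappa)\,(r+\log(1/\eps))\big),
\]
in $O\big((m+n)r^2(r+\log(1/\eps))+\nu^3\log(\nu\kappa/\eps)\big)$ flops. The constants are absolute. In particular, they do not depend on the sizes of the entries of the factors or on the distance from the critical case.
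\end{corollary}

\begin{remark}
For sparse $A$ and $D$, Algorithm~\ref{alg} solves no system of order $m$ or $n$, so there is no fill-in. By Lemma~\ref{lem:split}(a), $h$ and $s$ stay bounded as $m,n\to\infty$ if $A$ and $D^\T$ are uniformly strictly diagonally dominant, $\kappa$ is bounded, and the columns of $B_l,B_r$ are positive with bounded ratios of entries.
\end{remark}

\subsection{Comparison with dADDA}\label{sec:compare}

We now turn the enclosure $X_\eps\le H\le X$ into a comparison with each dADDA iterate. The proof reads doubling in terms of a level-dependent Markov chain, an idea developed by Bean, Nguyen and Poloni \cite{BNP}.

\begin{theorem}\label{thm:compare}
Let $H_k$ be the dADDA iterate for \eqref{mare} with $\alpha,\beta>0$. Put $c_k=10(m+n)8^k\gamma^2/(\alpha\beta)$. Then $X_\eps\ge(1-c_k\eps)H_k$.

Consequently, for $0<\eta<1$ and a splitting of type $(h,s)$, Algorithm~\ref{alg} with $\eps=\eta/c_k$ gives $(1-\eta)H_k\le H\le X$ with kernels of order
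\[
O\Big(r\ell h\Big(rs\log h+k+\log\frac{(m+n)\gamma^2}{\alpha\beta\eta}\Big)\Big).
\]
In particular, if $H_k$ has entrywise relative error at most $\eta$, then $H$ has entrywise relative error at most $2\eta$.
\end{theorem}

\begin{proof}
After a diagonal similarity we may assume $W\one\ge0$. Then $P=I-\diag(\beta I_n,\alpha I_m)W$ is substochastic. Call the indices of $A$ up phases and those of $D$ down phases, and let $N=2^k$.

Consider a Markov chain on pairs (level, phase). The phase moves according to $P$, and the chain is killed with the missing probability. The level changes by $\xi$ on leaving an up phase and by $\xi-1$ on leaving a down phase. Here the $\xi$ are Bernoulli variables with mean $\alpha/\gamma$, independent of each other and of the phases. The chain stops in a down phase at level $0$ or in an up phase at level $N$. The other, interior, states are the up phases at levels $0,\dots,N-1$ and the down phases at levels $1,\dots,N$.

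Let $x_t$ and $y_t$ be the matrices of probabilities of stopping in the various down phases at level $0$, starting at level $t$ in a down phase and an up phase respectively. Then $x_0=I$, $y_N=0$ and, for $0\le t<N$,
\begin{align*}
\gamma x_{t+1}&=\beta[(I-\beta D)x_t+\beta Cy_t]+\alpha[(I-\beta D)x_{t+1}+\beta Cy_{t+1}],\\
\gamma y_t&=\beta[\alpha Bx_t+(I-\alpha A)y_t]+\alpha[\alpha Bx_{t+1}+(I-\alpha A)y_{t+1}].
\end{align*}
By \eqref{adda0}, these equations are equivalent to
\[
x_{t+1}=E_0x_t+G_0y_{t+1},\qquad y_t=H_0x_t+F_0y_{t+1}.
\]
Eliminating the odd levels is one step of \eqref{adda}. After $k$ such steps we get $y_0=H_k$.

Next we bound the number $T$ of moves. Given the phases, the level after $T_0$ moves of the unstopped chain is a constant plus a binomial variable. Let $\theta=\alpha\beta/\gamma^2$. The characteristic function of $\xi$ has modulus at most $\exp(-2\theta\omega^2/\pi^2)$ for $|\omega|\le\pi$. By Fourier inversion, each level therefore has probability at most $(T_0\theta)^{-1/2}$. Each phase has $N$ interior levels. So with $T_0=\lceil4N^2/\theta\rceil$, the chain is still running after $T_0$ moves with probability at most $1/2$, from any start. Hence $\mathbb E\,T\le2T_0\le10N^2/\theta$.

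Fix $i,j$ with $(H_k)_{ij}>0$. Start in up phase $i$ at level $0$, and let $\Omega$ be the event of stopping in down phase $j$ at level $0$. For an interior state $a$, let $\phi(a)$ be the probability of $\Omega$ starting from $a$, and let $g(a)\le2T_0$ be the mean number of visits to $a$ starting from $a$. By the Markov property, the mean number of visits to $a$ given $\Omega$ is
\[
\frac{\Pr(\text{reach }a)\,\phi(a)}{\Pr(\Omega)}\,g(a)\le g(a).
\]
There are $N(m+n)$ interior states, so $\mathbb E[T\mid\Omega]\le c_k$.

Now replace $W$ by $W'=W+\eps\diag(\beta^{-1}I_n,\alpha^{-1}I_m)$, and divide $\alpha$ and $\beta$ by $1+\eps$. The new shifts are admissible for $W'$. The law of $\xi$ is unchanged, and $P$ becomes $P/(1+\eps)$. The new iterate $H'_k$ thus satisfies
\[
(H'_k)_{ij}=(H_k)_{ij}\,\mathbb E[(1+\eps)^{-T}\mid\Omega]\ge(1-c_k\eps)(H_k)_{ij}.
\]
Let $X'$ be the minimal solution for $W'$. Since $W'\ge W+\eps\diag(W)$, Lemmas~\ref{lem:guo} and~\ref{lem:adda} give $H'_k\le X'\le X_\eps$. The remaining assertions follow from Theorem~\ref{thm:main}.
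\end{proof}

\section{Examples}\label{sec:ex}

The examples are analytic; we report no numerical experiments. We first record a lower bound for the error of dADDA. From \eqref{adda0} and \eqref{adda},
\[
F_k\ge[(I+\beta A)^{-1}(I-\alpha A)]^{2^k},\qquad\cC_D\ge(I+\alpha D)^{-1}(I-\beta D).
\]
Keeping only diagonal entries of these matrices in \eqref{adderr} gives
\begin{equation}\label{slow}
(X-H_k)_{ij}\ge\left[\frac{(1-\alpha a_{ii})(1-\beta d_{jj})}{(1+\beta a_{ii})(1+\alpha d_{jj})}\right]^{2^k}X_{ij}.
\end{equation}

\begin{example}[Optimality of the order]\label{ex:cauchy}
Cauchy matrices are the standard example of logarithmic numerical rank \cite{BT}. We give a direct entrywise lower bound. Let $\eps\le1/10$ and $\theta=\pi^2/\ln(1/(2\eps))$, so that $\theta\le2\pi$. For $n\ge2$ take
\[
A=D=\diag(1,e^\theta,\dots,e^{(n-1)\theta}),\qquad B=\one\one^\T,\qquad C=0 .
\]
Then $\kappa=e^{(n-1)\theta}$. A diagonal scaling turns $X$ into the Toeplitz matrix $[\sech(\theta(i-j)/2)]$. By Poisson summation, its symbol is
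\[
\frac{2\pi}\theta\sum_{l\in\mathbb Z}\sech\frac{\pi(\omega+2\pi l)}\theta>\frac{2\pi}\theta e^{-\pi^2/\theta}=\frac{4\pi\eps}\theta\qquad(|\omega|\le\pi).
\]
So its smallest eigenvalue exceeds $4\pi\eps/\theta$, while its row sums are at most $1+2\pi/\theta\le4\pi/\theta$. Every $H$ with $|H-X|\le\eps X$ is therefore nonsingular, and has rank
\[
n>\pi^{-2}\ln\kappa\,\ln(1/(2\eps)).
\]
Here $X_\eps=X/(1+\eps)$, so this applies to every $H$ with $X_\eps\le H\le X$. A direct sum of $r$ copies multiplies the rank by $r$, and repeating diagonal entries makes the equation as large as desired. Thus the order in Corollary~\ref{cor} is optimal up to a constant when $r\le\log(1/\eps)$, among all factored approximations with that enclosure.

For dADDA, \eqref{slow} with $i=j=1$ shows that entrywise relative error $\eps$ requires $2^k\ge\frac14(\kappa-1)\ln(1/\eps)$.
\end{example}

\begin{example}[The critical case]
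Let $A=D=I_n$ and $B=C=\frac1n\one\one^\T$. On the span of $\one$, the iteration \eqref{adda} is scalar, and induction gives
\[
H_k=\frac{2^k\gamma}{1+2^k\gamma}\,B .
\]
The entrywise relative residual is $[2^{k+1}\gamma(1+2^k\gamma)]^{-1}$. As $\gamma\le2$, dADDA needs a kernel of order at least $(12\eps)^{-1/2}$. Corollary~\ref{cor} gives order $O(\log(2/\eps))$.
\end{example}

\begin{example}[Transport theory]
Let $\omega_i$ and $c_i$ be the $n$ Gauss--Legendre nodes and weights on $[0,1]$. Put $\Omega=\diag(\omega_i)$ and $g_i=c_i/(2\omega_i)$. For $0<c\le1$ and $0\le a<1$, the equation of \cite{JL} has
\[
A=\frac{\Omega^{-1}}{c(1+a)}-\one g^\T,\quad D=\frac{\Omega^{-1}}{c(1-a)}-g\one^\T,\quad B=\one\one^\T,\quad C=gg^\T .
\]
A triplet is given by $u_1=c(1-a)\Omega g$, $u_2=c(1+a)\Omega\one$, $v_1=(1-c)g$ and $v_2=(1-c)\one$.

Fix $a$ and $c$, and let $n\to\infty$. Then $a_{ii}$ and $d_{ii}$ have the order of $1/\omega_i$, which ranges from $1$ to $n^2$. Since $X>0$, \eqref{slow} shows that dADDA needs $2^k=\Omega(n^2)$ even for entrywise relative error $1/2$. Its kernel is then larger than the equation. Corollary~\ref{cor} attains entrywise relative residual $\eps$ with order $O(\log n\log(2/\eps))$. The cost is $O(n\log(2/\eps))$ plus a polynomial in $\log n$ and $\log(1/\eps)$. This includes the critical case $(a,c)=(0,1)$.
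\end{example}

\begin{example}[Dependence on $s$]\label{ex:pascal}
Let $A=D^\T=I_n-S$, $B=e_1e_1^\T$ and $C=0$, so that $\kappa=1$. Number the entries from $0$. With $\Lambda_A=\Lambda_D=2I$, entry $i$ of $\Theta_A^je_1$ is $2^{-j}\binom ji\le(3/4)^j2^i$, and entry $i$ of $\Theta_A^ie_1$ is $2^{-i}$. So the splitting has type $(3,2n)$.

Here $X_{ij}=\binom{i+j}i2^{-i-j-1}$. For $i<j$,
\[
\frac{X_{ij}^2}{X_{ii}X_{jj}}=\prod_{l=1}^{j-i}\frac{2i+l}{i+j+l}\le e^{-(j-i)^2/(2j)}\le e^{-(\sqrt j-\sqrt i)^2/2}.
\]
Take the principal submatrix on the indices $9l^2<n$, $l=0,1,\dots$, and scale it symmetrically to unit diagonal. Its off-diagonal row sums are at most $2\sum_{l\ge1}e^{-9l^2/4}<1/4$. If $X/2\le H\le X$, the same scaled submatrix of $H$ is strictly diagonally dominant, so $H$ has rank at least $\sqrt n/3$.

Now $(X_\eps)_{ij}=(1+\eps)^{-i-j-1}X_{ij}$, so $X_\eps\ge X/2$ for $\eps=1/(4n)$. Hence the dependence on $s$ cannot be deleted from Theorem~\ref{thm:main}, even for bidiagonal coefficients.
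\end{example}

\section{Conclusions}\label{sec:concl}

The M-matrix kernels of dADDA need not double in order. A compression onto nonnegative bases preserves the M-matrix structure, has an explicit triplet representation, and has an entrywise residual that decays geometrically in the number of blocks, also in the critical case. For diagonal matrices minus nonnegative factored terms of fixed width, the kernel order is $O(\log(2\kappa)\log(2/\eps))$, which is optimal up to a constant. For general coefficients the bound also involves the decay parameters $h$ and $s$. We have not optimized the constants in \eqref{par}. The best dependence on $h$ and $s$, and a rounding error analysis, remain open.

\end{document}
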